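# From Cauchy to Huygens: The Exact Width of Shallow XNet on Algebraic Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many Cauchy neurons one hidden layer needs to approximate a *given* algebraic function of $d$ variables to accuracy $\varepsilon$. The answer has order $\log^\kappa(1/\varepsilon)$, where $\kappa$ is an integer determined by the constant-coefficient differential equations that the homogenized target satisfies. The lower bound holds on every ball and places no restriction on the weights. The matching upper bound holds near every point outside finitely many hyperplanes. It holds on every convex body in many cases, including all those with $d\le2$.

One product Cauchy kernel costs $\Theta(\log^{d-1}(1/\varepsilon))$ neurons. Runge's function $1/(1+|x|^2)$ obeys a Huygens principle: its exponent is $d-1$ in odd dimensions and $d$ in even ones. Complex inner weights save at most one logarithm, and they do save one for the Newton kernel in $\mathbb R^3$.

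## 1 Introduction

XNet [1, 2] is built on the Cauchy activation

$$\phi(u)=\frac{\lambda_1u+\lambda_2}{u^2+\delta^2},$$

which comes from discretizing the Cauchy integral formula. In several variables that formula produces product kernels $\prod_j(\zeta_j-x_j)^{-1}$, whereas a neuron sees only one real linear form of the input. Li, Zheng and Xia [1] state an approximation theorem for each of these two dictionaries. For shallow XNet they obtain the rate $O(N^{-r})$, for every $r$, on analytic targets.

This raises a basic question: **how many neurons does a single product kernel cost?** More generally, what does a given rational or algebraic function cost? In one variable, partial fractions show that a rational function needs only boundedly many neurons. In several variables there is no such decomposition.

**Main theoretical result.** We attach to the target $f$ a projective variety $X_f$ of dimension $m$. For algebraic $f$, networks with complex inner weights need exactly the order $\log^m(1/\varepsilon)$ of neurons. For XNet, whose inner weights are real, the local exponent is $m$ if every $m$-dimensional component of $X_f$ contains a hyperplane with a real normal direction. Otherwise it is $m+1$. Section 3.2 has the statement and Appendix A the proof.

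**Explicit targets.** Write $L=\log(1/\varepsilon)$.

- **Product Cauchy kernel:** $\Theta(L^{d-1})$ neurons.
- **Runge's function:** $\Theta(L^{2\lfloor d/2\rfloor})$ neurons, so dimensions two and three have the same exponent.
- **Rational functions in the plane:** $\Theta(L^2)$ neurons if some polar curve is not a line, and $O(L)$ otherwise.

**Why this matters.** Parameter counting shows that some function in a class is hard. It says nothing about a formula with a handful of parameters, and benchmarks consist of such formulas. Our bounds apply to each algebraic formula individually.

## 2 Related Work

**Rates for Function Classes.** Mhaskar [3] showed that $O(L^d)$ smooth neurons suffice for analytic targets. Sharp results for shallow models mostly concern whole smoothness classes [4, 5], and the barriers in [6] constrain the coefficients. We know of no earlier result that identifies the power of $L$ for individual algebraic functions of several variables.

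**Rational Approximation.** For $d=1$, Gonchar and Rakhmanov, building on Stahl, found the exact geometric rate for algebraic functions with branch points [7, 8]. Our theorem extends the order of that rate, though not its constant, to all dimensions. Deep rational networks are studied in [9, 10].

**Rank Methods.** Testing a sum of ridge functions with differential operators is classical. It appears in apolarity [11], projection pursuit [12], multivariate Kronecker theorems [13] and the partial-derivative method [14]. These arguments concern exact representation. The main new ingredient here is an exponential lower bound that makes them stable under approximation (Proposition A.4).

**Complex Analysis and Periods.** Lemma A.1 is a version of the Ehrenpreis–Palamodov principle [15] for the Fantappiè transform. Using Grothendieck's comparison theorem to control periods follows the theory of lacunas of Atiyah, Bott and Gårding [16]. The operators in Appendix A.4 are variants of regularized Poincaré operators [17].

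## 3 Theoretical Foundations

### 3.1 Real and Complex Cauchy Networks

Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $f\not\equiv0$ be analytic near $K$, possibly complex-valued. We call $f$ *algebraic* if $Q(x,f(x))=0$ for some nonzero complex polynomial $Q$.

A shallow XNet of width $N$ is a function

$$g(x)=\sum_{j=1}^N\frac{\lambda_{1,j}u_j+\lambda_{2,j}}{u_j^2+\delta_j^2},\qquad u_j=\theta_j\cdot x+b_j,$$

with $\theta_j\in\mathbb R^d$, $b_j\in\mathbb R$ and $\delta_j>0$. The $\lambda$'s are complex, and can be taken real when $f$ is real. Let $N(f,\varepsilon)$ be the least width that achieves $\|f-g\|_{C(K)}\le\varepsilon$.

Identify a complex affine function $\ell=\ell_0+\sum_i\ell_ix_i$ with its coefficient vector and, up to scale, with a point of $\mathbb P^d$. Let $N_{\mathbb C}(f,\varepsilon)$ be the least number of terms $c/\ell$, with $\ell$ zero-free on $K$, that achieves the same accuracy. The affine functions with a real direction form the compact set

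$$\mathcal R=\{[z:\theta]:z\in\mathbb C,\ \theta\in\mathbb R^d\}\subset\mathbb P^d .$$

A neuron is a combination of the two terms $1/(u\pm i\delta)$. Conversely, if $\ell\in\mathcal R$ is zero-free on $K$, then $c/\ell$ is a neuron or a uniform limit of neurons. Up to a factor of two in width, XNet is therefore the model restricted to $\mathcal R$.

### 3.2 The Width Exponent

**(1) The Variety of a Target.** Homogenize $f$ on the cone $\widehat K=\{t(1,x):t>0,\ x\in K\}$ and record its differential equations:

$$F(x_0,x)=x_0^{-1}f(x/x_0),\qquad J_f=\{P\in\mathbb C[\xi_0,\dots,\xi_d]:P(\partial)F=0\}.$$

The ideal $J_f$ is homogeneous. Its zero set $X_f\subset\mathbb P^d$ is nonempty because $F$ is not a polynomial. For example, $X_{1/\ell}=\{\ell\}$.

**(2) Two Integers.** Put $m=\dim X_f$. Equivalently, the derivatives of $F$ of order $n$ span a space of dimension $\asymp n^m$. Put

$$\kappa=\begin{cases}m&\text{if every $m$-dimensional irreducible component of $X_f$ meets }\mathcal R,\\ m+1&\text{otherwise.}\end{cases}$$

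The set $\mathcal R$ contains projective lines, so $\kappa=m$ whenever $m\ge d-1$.

**(3) New Result: Exact Order of the Width.** Below, $\varepsilon\to0$ and constants depend on $f$ and the domain.

**Theorem 3.1 (Width of algebraic functions).** *Let $f$ be algebraic. Then*

$$N_{\mathbb C}(f,\varepsilon)\asymp L^m,\qquad cL^{\kappa}\le N(f,\varepsilon)\le CL^{m+1}.$$

*Moreover, $N(f,\varepsilon)\asymp L^\kappa$ in each of the following cases:*

1. *$m\in\{0,d-1,d\}$ or $\kappa=m+1$, with $K$ arbitrary;*
2. *$K$ is replaced by a sufficiently small ball about any interior point outside a finite union of hyperplanes depending on $f$.*

*The upper bounds hold for every analytic $f$. The lower bounds hold even if the error is measured in $L^2$ of a fixed ball in $K$.*

*Sketch.* (1) Write $f$ as a superposition of terms $1/\ell$ concentrated on $X_f$, and discretize with $O(n^m)$ nodes. One point of $\mathcal R$ on each connected piece allows all nodes to be placed in $\mathcal R$. (2) Use periods to find $\asymp n^m$ derivatives of $F$ that remain independent under perturbations of size $e^{-Cn}$. (3) If a component misses $\mathcal R$, compare the determinant of an operator with its singular values to gain another factor $n$. See Appendix A. □

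**(4) One Equation Saves One Logarithm.**

**Corollary 3.2.** *If $f$ is analytic and $J_f\ne0$, then $N(f,\varepsilon)=O(L^{d-1})$. This applies to every function harmonic near $K$. If $f$ is algebraic and $J_f=0$, then $N(f,\varepsilon)\asymp L^d$.*

Indeed, $J_f\neq0$ means that $m=d-1$ or $m+1\le d-1$, while $J_f=0$ means that $m=d$.

*Remark 3.3.* The lower bound fails without algebraicity. The function $e^{x_1}$ has $m=1$, but its Taylor polynomials and Lemma A.2 give $N=O(L/\log L)$.

## 4 Explicit Targets and Results

The following results hold on every convex body on which the target is analytic. They are proved in Appendix B.

### 4.1 Radial Kernels

**Proposition 4.1 (Huygens principle).** *Let $f=(1+|x|^2)^{-a}$ with $a>0$ rational. Then $N(f,\varepsilon)\asymp L^{d-1}$ if $a-\frac{d-1}2$ is an integer, and $N(f,\varepsilon)\asymp L^d$ otherwise.*

Runge's function is the case $a=1$. It has the Kolmogorov–Arnold form $\Phi(\sum_i\phi_i(x_i))$. Since $\delta^2-\delta^4/(t^2+\delta^2)\to t^2$ as $\delta\to\infty$, two XNet layers with $d+1$ neurons in total approximate it arbitrarily well. One layer needs $\Theta(L^{2\lfloor d/2\rfloor})$.

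### 4.2 Rational Functions

**Proposition 4.2.** *The kernel $\prod_{j=1}^d(\zeta_j-x_j)^{-1}$ has $N\asymp L^{d-1}$. Every rational function whose denominator splits into linear factors over $\mathbb C$ has $N=O(L^{d-1})$. For $d=2$, every other rational function has $N\asymp L^2$.*

### 4.3 The Cost of Real Weights

**Proposition 4.3.** *The planar Cauchy kernel $(\zeta-x_1-ix_2)^{-1}$ has $(m,\kappa)=(0,1)$. The Newton kernel $|x-x_*|^{-1}$ in $\mathbb R^3$ has $(m,\kappa)=(1,2)$.*

Table 1: Exact order of the number of neurons.

| Target | Dimension | Complex weights | XNet |
|---|---|---|---|
| Product Cauchy kernel | any | $L^{d-1}$ | $L^{d-1}$ |
| Runge's function | odd | $L^{d-1}$ | $L^{d-1}$ |
| Runge's function | even | $L^{d}$ | $L^{d}$ |
| Rational, with a curved pole | 2 | $L^2$ | $L^2$ |
| Planar Cauchy kernel | 2 | $1$ | $L$ |
| Newton kernel | 3 | $L$ | $L^2$ |

## 5 Conclusion and Outlook

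The local cost of an algebraic function in a shallow XNet is an integer power of $\log(1/\varepsilon)$, and the differential equations of the target determine that power.

One case is not settled. If $1\le m\le d-2$ and $\kappa=m$, then on domains not covered by case 2 of Theorem 3.1 we only place $N$ between $cL^m$ and $CL^{m+1}$. Our constants are not explicit. The constructions use clustered neurons with large coefficients, so they make no claim about numerical stability or training.

## A Proof of Theorem 3.1

### A.1 Notation and Cited Results

Positive constants $c,C,\vartheta$ never depend on $n$, $N$ or $\varepsilon$. The norm $\|P\|$ is the sum of the moduli of the coefficients of $P$.

Translations change neither $m$ nor $\kappa$, so assume $0\in\operatorname{int}K$. Identify $w\in\mathbb C^d$ with the affine function $1-w\cdot x$. In this chart, $\mathcal R=\bigcup_\alpha e^{i\alpha}\mathbb R^d$. Put

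$$X=X_f\cap\mathbb C^d,\qquad U=\{w:w\cdot x\ne1\text{ for all }x\in K\}.$$

The set $U$ is star-shaped about $0$. It has the plurisubharmonic exhaustion $\varrho(w)=|w|^2+\max_{x\in K}|1-w\cdot x|^{-1}$.

We use the following published results.

- **(T1) Martineau–Aizenberg duality** [18, Ch. 3]. The map $\mu\mapsto\mu\big((1-w\cdot x)^{-1}\big)$ is a bijection from the dual of $\mathcal O(U)$ onto the germs of holomorphic functions on $K$.
- **(T2) Hörmander** [19, Ch. 4]. Functions holomorphic on $U'=\{\varrho<C\}$ are locally uniform limits of elements of $\mathcal O(U)$. For a plurisubharmonic $\omega$ and a $\bar\partial$-closed $(0,1)$-form $v$, the equation $\bar\partial u=v$ has a solution with $\int_{U'}|u|^2e^{-\omega}\le C_{U'}\int_{U'}|v|^2e^{-\omega}$, provided the right side is finite.
- **(T3) Skoda** [20]. Let $p=(p_1,\dots,p_r)$ be bounded and holomorphic on $U'$. If $h\in\mathcal O(U')$ and $\int_{U'}|h|^2|p|^{-2d-4}<\infty$, then $h\in\sum_jp_j\mathcal O(U')$.
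- **(T4) Grothendieck** [21]. Let $Y$ be a smooth affine variety of dimension $k$ and $Z$ a smooth closed hypersurface, possibly empty. Suppose a regular $k$-form has zero integral over every smooth $k$-chain with boundary in $Z$. Then it equals $d\eta$ for a regular $(k-1)$-form $\eta$ whose pullback to $Z$ vanishes. (Apply the comparison theorem to $Y$ and $Z$, then the five lemma.)
- **(T5) Sadullaev** [22]. Let $B,\Gamma$ be compact subsets of an irreducible affine variety, with $B$ not pluripolar in it. Then $\sup_\Gamma|p|\le C^{\deg p}\sup_B|p|$ for all polynomials $p$.

We also use resolution of singularities, the Łojasiewicz inequality and the *two-constants inequality*. The last says that a locally bounded family of holomorphic functions on a connected manifold satisfies $\sup_{E}|h|\le C(\sup_B|h|)^\vartheta$, where $E$ is compact and $B$ is a real or complex coordinate ball.

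By (T1) and Hahn–Banach, $f(x)=\int(1-w\cdot x)^{-1}d\mu(w)$ for a complex measure $\mu$ with compact support in $U$. For $P$ homogeneous of degree $n$,

$$P(\partial)F(x_0,x)=(-1)^nn!\int\frac{P(1,-w)}{(x_0-w\cdot x)^{n+1}}\,d\mu(w).\tag{1}$$

Expanding at $x=0$ gives

$$P\in J_f\iff P(1,-w)\,\mu\text{ annihilates all polynomials}.\tag{2}$$

In that case $P(1,-w)\mu$ annihilates $\mathcal O(U)$, by the injectivity in (T1). Since $f\not\equiv0$, the Nullstellensatz shows that $X\ne\emptyset$.

### A.2 Upper Bounds

**Lemma A.1 (Concentration on $X$).** *There are a compact set $E\subset X\cap U$ and an integer $k_0$ such that, on every locally bounded family of functions $h\in\mathcal O(U)$,*

$$|\mu(h)|\le C\tau^{1/(d+4)},\qquad \tau=\max_{|\alpha|\le k_0}\sup_E|\partial^\alpha h|.$$

*Proof.* If $J_f=0$, take $E=\operatorname{supp}\mu$. Otherwise let $p_j(w)=P_j(1,-w)$, where the $P_j$ are homogeneous generators of $J_f$. Fix a sublevel set $U'\supset\operatorname{supp}\mu$. By (2) and (T2), $\mu$ annihilates each $p_j\mathcal O(U')$.

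Let $\chi$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For small $\eta>0$ put

$$\chi_\eta=\chi(|p|^2/\eta^2),\qquad S=\sup\{|h(w)|:w\in U',\ |p(w)|\le\eta\}.$$

Then $|\bar\partial\chi_\eta|\le C/\eta$, and $|p|\asymp\eta$ on the support of $\bar\partial\chi_\eta$. By (T2) there is $u$ with

$$\bar\partial u=h\,\bar\partial\chi_\eta,\qquad\int_{U'}|u|^2|p|^{-2d-4}\le C\eta^{-2d-6}S^2 .$$

The function $\tilde h=\chi_\eta h-u$ is holomorphic, and (T3) applies to $h-\tilde h=(1-\chi_\eta)h+u$. Hence

$$|\mu(h)|=|\mu(\tilde h)|\le C\|\tilde h\|_{L^2(U')}\le C\eta^{-d-3}S.$$

By Łojasiewicz, $\operatorname{dist}(w,X)\le C|p(w)|^{1/D}$ on $U'$ for some integer $D$. Let $E$ be the intersection of $X$ with a compact neighborhood of $\overline{U'}$ in $U$, and let $k_0=D(d+4)$. Taylor expansion at the nearest point of $X$ gives $S\le C(\tau+\eta^{d+4})$.

For small $\tau$, take $\eta=\tau^{1/(d+4)}$, or let $\eta\to0$ if $\tau=0$. For other $\tau$ the claim is trivial. □

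**Lemma A.2 (Real nodes for complex jets).** *Let $\gamma:(\mathbb C^q,0)\to U$ be a holomorphic germ. Consider the coefficients of $t^\beta$ in $(1-\gamma(t)\cdot x)^{-1}$, for $0\le\beta_j\le n_j$. Every linear combination of them is a uniform limit on $K$ of sums of $\prod_j(2n_j+1)$ terms $c/(1-w\cdot x)$ with $w\in U$. If $\gamma(0)\in\mathcal R$, the nodes $w$ can be taken in $\mathcal R$.*

*Proof.* If $\gamma(0)\in\mathcal R$, choose $\alpha$ with $\gamma(0)\in e^{i\alpha}\mathbb R^d$. Otherwise take $\alpha=0$. Put

$$w(t)=\gamma(t)+e^{2i\alpha}\,\overline{\gamma(t)-\gamma(0)}.$$

In the first case $w(t)\in e^{i\alpha}\mathbb R^d$ for all small $t$. Expand

$$(1-w(t)\cdot x)^{-1}=\sum_{a,b}c_{ab}(x)\,t^a\bar t^{\,b}.$$

The coefficients we want are the $c_{\beta0}$. Put $t=\eta\omega$, where each $\omega_j$ runs over the roots of unity of order dividing $2n_j+1$. Multiply by $\eta^{-|\beta|}\bar\omega^\beta$ and average over $\omega$.

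Only terms with $a_j-b_j\equiv\beta_j\pmod{2n_j+1}$ survive. They satisfy $a_j+b_j\ge\beta_j$, with equality only if $(a_j,b_j)=(\beta_j,0)$. So the average tends uniformly to $c_{\beta0}$ as $\eta\to0$. The nodes are the same for all $\beta$. □

**Proposition A.3.** *Suppose that $E$ is covered by finitely many sets $\pi_i(E_i)$. Here $\pi_i:W_i\to U$ is holomorphic, $W_i$ is a connected complex manifold of dimension at most $s$, and $E_i\subset W_i$ is compact. Then $N_{\mathbb C}=O(L^s)$. If every $\pi_i(W_i)$ meets $\mathcal R$, then $N=O(L^s)$.*

*Proof.* Choose a base point in each $W_i$, mapped into $\mathcal R$ if possible, and local coordinates $t$ centered there. Put $\gamma_i(t,z)=\pi_i(t)+z$ for $z\in\mathbb C^d$. Let $V_n$ be spanned by the Taylor coefficients of the functions $(1-\gamma_i\cdot x)^{-1}$ of degree at most $n$ in each $t_j$ and at most $k_0$ in each $z_j$. By Lemma A.2, every element of $V_n$ is a limit of networks of the required kind with $O(n^s)$ terms.

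Let $\nu$ be a measure on $K$ of total variation at most one that annihilates $V_n$. Put $h(w)=\int(1-w\cdot x)^{-1}d\nu(x)$. These functions form a locally bounded family on $U$.

For $|\alpha|\le k_0$, the function $(\partial^\alpha h)\circ\pi_i$ vanishes to order $n$ at the base point. The Schwarz lemma and the two-constants inequality bound it by $Ce^{-cn}$ on $E_i$. Lemma A.1 now gives

$$\Big|\int f\,d\nu\Big|=|\mu(h)|\le Ce^{-cn}.$$

By Hahn–Banach, $\operatorname{dist}(f,V_n)\le Ce^{-cn}$. Take $n\asymp L$. □

We now prove the upper bounds of Theorem 3.1.

**Step 1: Complex weights.** Let $\pi:\tilde X\to X$ be the disjoint union of resolutions of the irreducible components of $X$. This map is proper and surjective. Let $W_i$ be the finitely many connected components of $\pi^{-1}(U)$ that meet $\pi^{-1}(E)$, and let $E_i=W_i\cap\pi^{-1}(E)$. Proposition A.3 gives $N_{\mathbb C}=O(L^m)$.

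**Step 2: Coning.** We may replace any $W_i$ by the component of $\{(p,t)\in W_i\times\mathbb C:t\pi(p)\in U\}$ that contains $W_i\times[0,1]$, with the map $(p,t)\mapsto t\pi(p)$. The dimension rises by one, and the image now contains $0\in\mathcal R$. Hence $N=O(L^{m+1})$.

To obtain $N=O(L^m)$, it therefore suffices that $\pi(W_i)$ meet $\mathcal R$ whenever $\dim W_i=m$. This is clear if $m=\kappa=0$. It is also clear if $m=d$, where we can take $W_i=U$.

**Step 3: Hypersurfaces.** Let $\dim W_i=d-1$. By the proper mapping theorem, $A=\pi(W_i)$ is a closed analytic hypersurface of $U$. Suppose it misses $\mathcal R$, and pick $w_*\in A$.

The function $1-w_*\cdot x$ maps $K$ onto a compact convex subset of $\mathbb C\setminus\{0\}$. So a scalar multiple of it equals $a+ib$, with $a,b$ real affine functions and $a>1$ on $K$. Consider

$$\ell^\zeta=(a-1)+\zeta(b-i)\quad(\operatorname{Im}\zeta\ge0),\qquad\ell^\infty=b-i .$$

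A zero on $K$ would force $\operatorname{Im}\zeta=-(a-1)/(b^2+1)<0$. So $\zeta\mapsto\ell^\zeta$ defines a closed analytic disc $\Delta$ in $U$. It passes through $w_*$ at $\zeta=i$, and its boundary lies in $\mathcal R$.

The discs $t\Delta$, $0\le t\le1$, lie in $U$, and their boundaries lie in $\mathcal R$ and so miss $A$. The set of $t$ for which $t\Delta$ meets $A$ is closed. It is also open, by Hurwitz's theorem applied to a local equation of $A$. It contains $1$ but not $0$, a contradiction. This completes case 1.

**Step 4: Small balls.** We may assume $\kappa=m$. Fix a point of $\mathcal R$ on each $m$-dimensional component of $X_f$. The real zeros of these affine functions lie in finitely many hyperplanes. Place the origin at an interior point of $K$ off these hyperplanes. The chosen points then lie in the chart $\mathbb C^d$.

In each $m$-dimensional component of $\tilde X$, choose a connected, relatively compact open set containing that component's part of $\pi^{-1}(E)$ and a preimage of the chosen point. Use these sets as the $m$-dimensional $W_i$.

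Now replace $K$ by a small ball about $0$. This only enlarges $U$, so $\mu$ and $E$ remain valid. For a small enough ball, $U$ contains the bounded sets $\pi(W_i)$. Step 2 gives $N=O(L^m)$. □

### A.3 Derivatives of an Algebraic Function Are Stably Independent

**Proposition A.4.** *Let $G$ be algebraic and analytic near a closed ball $B\subset\mathbb R^k$, and homogeneous of degree $-k-j$ for an integer $j\ge0$. Suppose that no nonzero constant-coefficient operator annihilates $G$. Then every homogeneous polynomial $P$ of degree $n\ge1$ satisfies*

$$\sup_B|P(\partial)G|\ge C^{-n}\,n!\,\|P\|.$$

*Proof.* **Step 1: The variety of $G$.** Let $Q(y,t)$ be irreducible with $Q(y,G(y))=0$. It is weighted homogeneous because $G$ is homogeneous. So the product $D(y)$ of its leading coefficient and its discriminant in $t$ is homogeneous.

The variety $Y=\{Q=0,\ D\ne0\}$ is smooth, affine and irreducible, and $y$ gives local coordinates everywhere on it. Its coordinate ring $M=\mathbb C[y,G,1/D]$ is stable under each $\partial_i$. It is graded by degree of homogeneity: $M=\bigoplus_{r\in\mathbb Z}M_r$.

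Each derivative raises the degree in the generators $y,G,1/D$ by a bounded amount. Apply (T5) with a smaller ball in $B$ on which $D\neq0$. For every compact $\Gamma\subset Y$ we get

$$\sup_\Gamma|P(\partial)G|\le C_\Gamma^{\,n}\sup_B|P(\partial)G|.\tag{3}$$

**Step 2: A nonzero period gives a bound.** For $\xi\in\mathbb C^k\setminus\{0\}$, put $\Lambda=1-\xi\cdot y$. The hypersurface $Z=\{\Lambda=0\}\subset Y$ is smooth. Call $\xi$ *good* if $\int_\Gamma\Lambda^jG\,dy\ne0$ for some $k$-chain $\Gamma$ with boundary in $Z$.

For $a\ge1$ and $g\in M$, Stokes' theorem gives $\int_\Gamma\Lambda^a\partial_ig\,dy=a\xi_i\int_\Gamma\Lambda^{a-1}g\,dy$. Iterating,

$$\int_\Gamma\Lambda^{n+j}P(\partial)G\,dy=\frac{(n+j)!}{j!}\,P(\xi)\int_\Gamma\Lambda^jG\,dy .$$

By (3), every good $\xi$ therefore has a constant $C$ such that

$$n!\,|P(\xi)|\le C^n\sup_B|P(\partial)G|\quad\text{for all }n\ge1\text{ and all homogeneous }P\text{ of degree }n.\tag{4}$$

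**Step 3: Vanishing periods give an identity.** Suppose $\xi$ is not good. By (T4), $\Lambda^jG=\operatorname{div}V$ for some $V\in M^k$ tangent to $Z$. Tangency means $\xi\cdot V=\Lambda A$ with $A\in M$.

Choose a constant vector $e$ with $\xi\cdot e=1$, and write $V=\Lambda Ae+V'$, so that $\xi\cdot V'=0$. With $A_i=e_iA$ and $B_{il}=e_iV'_l$, we obtain

$$\Lambda^jG=\sum_i\partial_i(\Lambda A_i)+\sum_{i,l}(\xi_i\partial_l-\xi_l\partial_i)B_{il}.\tag{5}$$

**Step 4: The identity has no generic solution.** Treat $\xi$ as an indeterminate. Define a linear map $\Theta:M[\xi]\to M$ by

$$\Theta(\xi^\alpha g)=c_r\,\partial^\alpha g\quad(g\in M_r),\qquad c_r=\begin{cases}1/(k+r)!&r\ge-k,\\0&r<-k.\end{cases}$$

Then $\Theta(\xi^\alpha u)=\partial^\alpha\Theta(u)$ for all $u\in M[\xi]$. Clearly $\Theta$ kills $(\xi_i\partial_l-\xi_l\partial_i)g$. Euler's identity $\sum_l\partial_l(y_lg)=(k+r)g$ gives

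$$\Theta\big(\partial_i(\Lambda g)\big)=\big(c_{r-1}-(k+r)c_r\big)\,\partial_ig=0 .$$

So $\Theta$ kills the right side of (5) whenever $A_i,B_{il}\in M[\xi]$.

On the left side, every term of the binomial expansion has degree below $-k$, except $(-\xi\cdot y)^jG$. Applying Euler's identity $j$ times gives

$$\Theta(\Lambda^jG)=(-1)^j(-1)(-2)\cdots(-j)\,G=j!\,G.$$

Suppose (5) had a solution in $M\otimes\mathbb C(\xi)$. Clear a common denominator $H(\xi)\ne0$ and apply $\Theta$. This gives $H(\partial)G=0$, contrary to the hypothesis.

**Step 5: Uniformity.** Restrict the unknowns in (5) to a finite-dimensional subspace of $M$. This gives a finite linear system whose coefficients are polynomials in $\xi$. It is unsolvable over $\mathbb C(\xi)$, so it is solvable only for $\xi$ in a proper algebraic subset.

The space $M$ has countable dimension. Hence every $\xi$ outside a countable union of proper algebraic subsets is good. For each integer $C$, the set of $\xi$ satisfying (4) is closed. By Baire's theorem, one of these sets contains a ball. On a fixed ball, $\sup|P|\ge c^n\|P\|$, and the proposition follows. □

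### A.4 Lower Bounds

Fix an $m$-dimensional irreducible component $X_1$ of $X_f$, with prime ideal $\mathfrak p$. Center the given ball at $0$. Choose $\rho$ so that $\operatorname{supp}\mu\subset D_\rho=\{\max_i|w_i|\le\rho\}$.

Shrinking the domain only strengthens a lower bound. So assume that $K$ is a ball about $0$ with $|w\cdot x|\le\frac14$ on $D_{4\rho}\times K$. Norms of functions are now $L^2(K)$ norms.

**Step 1: Reduction to Proposition A.4.** Since $\mathfrak p$ is an associated prime of $J_f$, there is a homogeneous $q_0$ such that $F_1=q_0(\partial)F$ has annihilator exactly $\mathfrak p$.

By Noether normalization, for generic $v_0,\dots,v_m$ the ring $\mathbb C[\xi]/\mathfrak p$ is a finite extension of the polynomial ring in the forms $v_a\cdot\xi$. Choose the $v_a$ real, with $v_0\in\operatorname{int}\widehat K$. Let $q_1,\dots,q_r$ be homogeneous module generators. For $y$ near $(1,0,\dots,0)\in\mathbb R^{m+1}$, put

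$$G_i(y)=\big(q_i(\partial)F_1\big)\Big(\sum_ay_av_a\Big).$$

Each $G_i$ is homogeneous of negative integer degree. It is also algebraic: derivatives of algebraic functions are algebraic, and a polynomial relation restricts nontrivially to a hyperplane once all factors of the hyperplane's equation are removed.

We claim that some $G_i$ is annihilated by no nonzero constant-coefficient operator. Otherwise one $P\ne0$ annihilates them all. Write $\partial_v=(v_a\cdot\partial)_a$. Every derivative of $F_1$ has the form $\sum_ia_i(\partial_v)q_i(\partial)F_1$. So every derivative of $P(\partial_v)F_1$ vanishes at $v_0$. Then $P(v_0\cdot\xi,\dots,v_m\cdot\xi)\in\mathfrak p$, which is impossible.

Differentiate this $G_i$ until its degree is at most $-m-1$, and apply Proposition A.4. We obtain a fixed homogeneous multiple $q$ of $q_0$ and a compact set $B^*\subset\widehat K$ with the following property. For every homogeneous $P$ of degree $n\geq1$ in $m+1$ variables, the polynomial $R_P=q\cdot P(v_0\cdot\xi,\dots,v_m\cdot\xi)$ satisfies

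$$\sup_{B^*}|R_P(\partial)F|\ge C^{-n}n!\,\|P\|,\qquad\mathfrak p\,R_P\subset J_f.\tag{6}$$

**Step 2: Bounded substitutes for derivatives.** Let $\varphi\in C_c^\infty(\operatorname{int}K)$ be radial with integral one, positive on an open ball about $0$ and zero elsewhere. Put $\Phi(z_0,z')=z_0^{-d}\varphi(z'/z_0)$ for $z_0>0$. For $g\in C^1(K)$ with homogenization $G$, define

$$H_i(y)=-\int_{z_0>0}\Phi(z)\,\partial_iG(y+z)\,dz,\qquad T_ig(x)=H_i(1,x),\qquad 0\le i\le d .$$

Substitute $z=t(1,u)$ and use $\int_0^\infty(\ell(x)+t\ell(u))^{-2}dt=1/(\ell(x)\ell(u))$. For $\ell$ zero-free on $K$, this gives

$$T_i\frac1\ell=\ell_i\,\psi(\ell)\,\frac1\ell,\qquad\psi(\ell)=\int\frac{\varphi(u)}{\ell(u)}\,du.\tag{7}$$

We check that $T_i$ is bounded on $L^2(K)$. Since $H_i$ is homogeneous of degree $-1$, it suffices to bound it in $L^2(\widehat K\cap\{1<y_0<2\})$. Write $\Phi=\sum_{j\in\mathbb Z}2^{jd}\Psi(2^j\cdot)$, with $\Psi$ smooth and compactly supported in $\widehat K\cap\{\frac14<z_0<1\}$. Integrate by parts in each term.

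- A term with $j<0$ is pointwise at most $C2^j\|g\|_{L^1(K)}$.
- The terms with $j\ge0$ only involve $G$ on $\widehat K\cap\{1<y_0<3\}$. They act on it by a Fourier multiplier bounded by $\sum_j2^{-j}|\xi|\,|\hat\Psi(2^{-j}\xi)|\le C$.

By (7), the $T_i$ commute on the closed span of the functions $1/\ell$, where we work from now on. Write $\psi(w)$ for $\psi(1-w\cdot x)$. It is holomorphic near $D_{4\rho}$, and $|\psi-1|\le\frac13$ there. For $R$ homogeneous of degree $n'$,

$$R(T)f(x)=\int\frac{R(1,-w)\,\psi(w)^{n'}}{1-w\cdot x}\,d\mu(w).\tag{8}$$

By (2), $R(T)f=0$ whenever $R\in J_f$.

**Step 3: Transfer of the estimate.** We claim that

$$\|R_P(T)f\|\ge C^{-n}\|P\|.\tag{9}$$

Let $\|P\|=1$ and $n'=n+\deg q$. Choose $C_0$ so that $\mu'=C_0^{-n}R_P(1,-w)\psi^{n'}\mu$ has total variation at most one. Put

$$h(x)=\int(1-w\cdot x)^{-1}d\mu'(w),\qquad\tau=\|h\|=C_0^{-n}\|R_P(T)f\|.$$

These $h$ are uniformly bounded on a fixed complex neighborhood of $K$. In particular they are uniformly Lipschitz on $K$, so $\sup_K|h|\le C\tau^{c}$. The two-constants inequality and Cauchy's estimates at $0$ then give $|\mu'(w^\alpha)|\le C^{|\alpha|+1}\tau^{\vartheta}$.

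Also $|\mu'(w^\alpha)|\le\rho^{|\alpha|}$. A weighted geometric mean of the two bounds gives $|\mu'(w^\alpha)|\le C(2\rho)^{|\alpha|}\tau^{\vartheta}$, with a smaller $\vartheta$. Summing Taylor series, we obtain

$$|\mu'(H)|\le C\tau^\vartheta\sup_{D_{4\rho}}|H|$$

for every $H$ holomorphic near $D_{4\rho}$.

Take $H=\psi^{-n'}(y_0-w\cdot y')^{-n'-1}$ with $y=(y_0,y')\in B^*$. It is bounded by $C^n$, so (1) yields $|R_P(\partial)F(y)|\le C^nn!\,\tau^\vartheta$. Comparison with (6) proves (9).

**Step 4: The rank bound.** Let $g=\sum_{j\le N}c_j/\ell^{(j)}$ satisfy $\|f-g\|\le\varepsilon$. We may assume that the $1/\ell^{(j)}$ are linearly independent. Their span $V$ is invariant under the $T_i$.

Take $n=\lfloor c_1L\rfloor$, with $c_1>0$ small. The operator $R_P(T)$ has norm at most $C^n\|P\|$, so (9) gives

$$\|R_P(T)g\|\ge\tfrac12C^{-n}\|P\|.\tag{10}$$

Hence $V_0=\{R_P(T)g\}\subset V$ has dimension $\binom{n+m}{m}$. Thus $N\ge cL^m$, for complex weights and so also for XNet.

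**Step 5: The determinant bound.** Suppose $\kappa=m+1$, and choose $X_1$ disjoint from $\mathcal R$. Let $g$ be an XNet, so that each $\ell^{(j)}$ has the form $\theta\cdot x+z$ with $\theta$ real and $z\notin\mathbb R$.

First, $|\ell|\,|\psi(\ell)|\ge c$ for all such $\ell$, where $|\ell|$ is the norm of the coefficient vector. This is clear if $\theta=0$. Otherwise scale so that $|\theta|=1$. Then $\psi=\int\varphi_1(t)(t+z)^{-1}dt$, where the marginal $\varphi_1$ is smooth, positive on an open interval and zero elsewhere.

This integral extends continuously to each closed half-plane. Its imaginary part is nonzero unless $z$ is real and outside the interval. For those $z$ the integrand has constant sign. So it never vanishes, and it is asymptotic to $1/z$ at infinity. This proves the bound.

Next, choose homogeneous $Q_1,\dots,Q_s\in\mathfrak p$ of one degree with common zero set $X_1$. Since $\mathcal R$ is compact and misses $X_1$, the vector $\big(Q_i(\psi(\ell)\ell)\big)_i$ has norm at least $c$ for each $\ell=\ell^{(j)}$.

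The mean of $\log|a\cdot v|$ over unit vectors $a\in\mathbb C^s$ equals $\log|v|$ minus a constant. So there is a unit vector $a$ for which $Q=\sum_ia_iQ_i$ satisfies, by (7),

$$\big|\det Q(T)|_V\big|=\prod_{j\le N}\big|Q\big(\psi(\ell^{(j)})\ell^{(j)}\big)\big|\ge C^{-N}.$$

On the other hand, $QR_P\in J_f$ by (6). Therefore

$$Q(T)R_P(T)g=Q(T)R_P(T)(g-f).$$

By (10), $Q(T)$ has norm at most $C^n\varepsilon$ on $V_0$, which is at most $e^{-n}$ if $c_1$ is small. So at least $\dim V_0$ singular values of $Q(T)|_V$ are at most $e^{-n}$. The others are at most $\|Q(T)\|\le C$. Consequently

$$C^{-N}\le C^N\exp\Big(-n\binom{n+m}m\Big),$$

which gives $N\ge cL^{m+1}$. This completes the proof of Theorem 3.1. □

## B Details for the Explicit Targets

In each case we determine or bound $m$ and $\kappa$, then apply Theorem 3.1 or Corollary 3.2.

### B.1 Proof of Proposition 4.1

By analytic continuation, $J_f$ does not depend on $K$, so take a ball about $0$. On polynomials, $\mu$ is given by $\mu(w^\alpha)=\partial^\alpha f(0)/|\alpha|!$. This functional is real and $O(d)$-invariant. From $\Delta^j|x|^{2j}=4^jj!\,(d/2)_j$ we obtain

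$$b_j:=\mu\big((-w\cdot w)^j\big)=\frac{(a)_j\,(d/2)_j}{j!\,(1/2)_j}\asymp j^{\,a+(d-3)/2}.$$

Suppose $J_f\ne0$. By (2), $p\mu$ annihilates all polynomials for some real polynomial $p\ne0$. The same holds for the $O(d)$-average of $p^2$, which is a nonzero polynomial in $w\cdot w$. So $(b_j)$ satisfies a constant-coefficient recurrence, and

$$\sum_jb_jt^j={}_2F_1\big(a,\tfrac d2;\tfrac12;t\big)$$

is rational. By the hypergeometric equation, its only possible finite pole is $t=1$. Hence $b_j$ is eventually a polynomial in $j$. Its growth then forces $a-\frac{d-1}2\in\mathbb Z$. In all other cases $m=d$.

Conversely, let $a-\frac{d-1}2\in\mathbb Z$. For odd $d$, both $(a)_j/j!$ and $(d/2)_j/(1/2)_j$ are polynomials in $j$. For even $d$, both $(a)_j/(1/2)_j$ and $(d/2)_j/j!$ are. So a finite difference of $(b_j)$ of some order $e$ vanishes.

Thus $(1+w\cdot w)^e\mu$ annihilates all invariant polynomials and, by averaging, all polynomials. Hence $m\le d-1$, and $X$ is a nonempty algebraic subset of $\{w\cdot w=-1\}$. It is invariant under $O(d)$, hence under $O(d,\mathbb C)$, which acts transitively on this quadric. So $m=d-1$. □

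### B.2 Proof of Proposition 4.2

**Product kernel.** In the coordinates $x_0$ and $y_j=\zeta_jx_0-x_j$, we have $F=x_0^{d-1}/(y_1\cdots y_d)$. Its derivatives of order $n$ span the monomials

$$x_0^{d-1-i}\prod_jy_j^{-1-\alpha_j},\qquad 0\le i\le d-1,\quad i+|\alpha|=n.$$

There are $\asymp n^{d-1}$ of them, so $m=d-1$.

**Linear factors.** Call a function *torsion* if a nonzero constant-coefficient operator annihilates it. Torsion functions form a vector space that contains the polynomials. This space is stable under differentiation and invertible linear changes of variables. It is also stable under multiplication by polynomials, since $P(\partial)G=0$ implies $P(\partial)^2(x_iG)=0$.

Suppose the denominator of $F$ is a product of linear forms. Partial fractions reduce to the case where the distinct factors are linearly independent. Expanding each numerator in a basis containing those factors writes $F$ as a sum of Laurent monomials of degree $-1$, each in some system of $d+1\ge2$ linear coordinates. Each monomial has a nonnegative exponent, so it is torsion. Hence $J_f\ne0$.

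**A curved pole in the plane.** Suppose $f$ has a pole of order $k$ along an irreducible curve that is not a line, and suppose $F$ is torsion. At a generic point of the curve, choose complex affine coordinates in which it reads $x_2=x_1^2+O(x_1^3)$. As $t\to0$,

$$t^{2k}f(tx_1,t^2x_2)\to c\,(x_2-x_1^2)^{-k},\qquad c\ne0,$$

locally uniformly off the parabola. The homogenizations of the left side are annihilated by operators of fixed order and norm one. A convergent subsequence of these operators shows that $x_0^{2k-1}/q^k$ is torsion, where $q=x_0x_2-x_1^2$. Hence so is $x_0^{2k-1}/q$.

Parametrize $q=0$ by $(u^2,uv,v^2)$. Modulo $q$, forms of degree $2k-1$ are binary forms of degree $4k-2$. These are spanned by the $SL_2$-translates of $x_0^{2k-1}=u^{4k-2}$, and $SL_2$ preserves $q$. So $A/q$ is torsion for every form $A$ of degree $2k-1$.

The identity $\sum_i\partial_i(x_iG)=(3+\deg G)G$ lowers this degree step by step, so $A/q$ is torsion for every linear $A$. After a linear change of variables, $x_0/(x_0^2+x_1^2+x_2^2)$ is torsion. This contradicts B.1 with $d=2$ and $a=1$. Hence $m=2$. □

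### B.3 Proof of Proposition 4.3

For the planar Cauchy kernel, $X_f$ is the single point $[\zeta:-1:-i]$, which is not in $\mathcal R$.

For the Newton kernel, $F=|x-x_0x_*|^{-1}$. Writing $\xi=(\xi_0,\xi')$, the ideal $J_f$ contains $\xi_0+x_*\cdot\xi'$ and $\xi'\cdot\xi'$. These have no common zero in $\mathcal R$. The derivatives of $F$ of order $n$ span the $(2n+1)$-dimensional space of multipoles of that order. Hence $m=1$ and $\kappa=2$. □
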